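\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Capp}{C_{\mathrm{app}}}
\newcommand{\hr}{\widehat\rho}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hP}{\widehat\Phi}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

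\title{On the initial distribution in multilevel Stein variational gradient descent: variance reduction and exact complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Stein variational gradient descent corrects one large, cheap ensemble by pairs of smaller ensembles which start from common particles. We ask how the resulting saving depends on the distribution of these initial particles. Suppose that a score of accuracy $2^{-\beta\ell}$ costs $2^{q\ell}$, and that the initial distribution has smoothness $\alpha\in[0,1]$ in total variation. We prove that Lipschitz observables of the mean-field limit are computed to accuracy $\varepsilon$ at cost $\varepsilon^{-p}$, where $p=\max\{2,\,q/\beta,\,(2+q/\beta)/(1+\alpha)\}$, with logarithmic factors only in two borderline cases. For smooth kernels and small steps, this worst-case exponent is exact for every compactly supported initial distribution other than a point mass. A density of bounded variation thus gives the full multilevel gain, and a single atom removes it. In particular, the error bound originally stated for the method is false in general. We recover it, in a sharper form, for densities of bounded variation.
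\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{LW} approximates a probability density $\pi$ by deterministically interacting particles. The only randomness lies in their initial positions, which are drawn independently from a distribution $\rho_0$. On bounded time intervals, $N$ particles follow the mean-field (MF) limit with an error of order $N^{-1/2}$ \cite{Korba}.

Each step evaluates the score $\nabla\log\pi$ at every particle. In a Bayesian inverse problem this typically means solving a differential equation, so one works with approximate scores of accuracy $2^{-\beta\ell}$ and cost $2^{q\ell}$. On a single level $\ell$, computing an MF expectation to accuracy $\varepsilon$ then costs $\varepsilon^{-2-q/\beta}$. Weissmann and Zech \cite{WZ} proposed an estimator based on multilevel Monte Carlo \cite{Giles,Heinrich}. Each of its corrections is the difference of two ensembles with the same initial particles and consecutive scores. For Lipschitz observables and every $\rho_0$ with finite variance, they state the cost $\varepsilon^{-\max\{2,q/\beta\}}$, up to four or five logarithmic factors.

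Common initial particles are the only link between the two ensembles. It is therefore natural to ask \emph{for which $\rho_0$ this coupling works, and how much it saves}. We show that the answer is governed by the smoothness of $\rho_0$. The reason is as follows. Changing the score by $\delta$ displaces the particle cloud by about $\delta$. The sampling error in the velocity field displaces it by about $N^{-1/2}$, and this displacement is shared by neighbouring particles, so it does not average out. The error of a correction is a mixed second difference with respect to these two displacements. A Lipschitz observable provides only one derivative, and in the absence of noise the other has to come from $\rho_0$.

A level error of order $\delta N^{-1/2}$ is the central estimate for multilevel methods with separate ensembles. For McKean--Vlasov equations, the corresponding variance bound is a hypothesis in \cite[(MLMC1)]{HT}, and \cite{BS} notes that such rates have not been proved in general. The closest proved result that we know is \cite[Theorem~2]{HST} for the ensemble Kalman filter. It requires twice differentiable observables and dynamics, as well as convergence of the derivatives of the approximate dynamics. The antithetic estimates of \cite{ST} also rest on smoothness. We use only Lipschitz observables, Lipschitz scores and uniform convergence of the scores. The idea that regularity of a density can replace regularity of coefficients is familiar from entropy methods for MF limits \cite{JW}, although our argument uses no entropy.

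Other multilevel designs let the levels interact in a single ensemble \cite{HLT,BIS,BS}, or raise the level during the iteration \cite{AVP}. These are different algorithms, and our lower bounds do not concern them.

\paragraph{Contributions:}
\begin{itemize}
\item For an initial distribution of smoothness $\alpha$, we bound the level error by a multiple of $\min\{\delta N^{-\alpha/2},\delta^\alpha N^{-1/2}\}$ (Theorem~\ref{thm:level}). Bounded variation (BV) thus suffices for the rate $\delta N^{-1/2}$. In dimension one it is locally necessary as well (Proposition~\ref{prop:bv}).
\item We determine the cost exponent of the estimator, optimized over the number of levels and all ensemble sizes (Theorems~\ref{thm:upper} and~\ref{thm:exact}). Besides the two classical regimes there is a third, in which an intermediate level dominates the cost.
\item We give a counterexample to \cite[Theorems~4.1 and~5.2]{WZ} (Section~\ref{sec:example}). For BV densities, with a slightly smoother kernel and a step size restriction, we prove both statements. The logarithmic factors in the cost disappear for $q\ne2\beta$ and drop from five to three for $q=2\beta$.
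\end{itemize}

\subsection{Preliminaries and notation}

We write $\mu[g]=\int g\,\dd\mu$, $\|\mu\|_{\TV}=\sup_{|g|\le1}|\mu[g]|$ and $\|u\|_{\BL}=\|u\|_\infty+\Lip(u)$. The pushforward of $\mu$ under $\Phi$ is $\Phi_\sharp\mu$, and $\|\xi\|_{L^2}=\E[|\xi|^2]^{1/2}$ for a random variable $\xi$. Open balls are denoted by $\Ball(x,h)$, and $S^h$ is the closed $h$-neighbourhood of a set $S$. For a mollifier $\eta$ on $\R^m$ we set $\eta_a=a^{-m}\eta(\cdot/a)$.

A time horizon $T$ is fixed, and $\rho_0$ always has finite variance. Unless stated otherwise, constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d$, $T$ and the data in Assumption~\ref{ass:kernel}. The proofs for Sections~\ref{sec:svgd}, \ref{sec:conv} and~\ref{sec:complexity} are in the appendix.

\section{Stein variational gradient descent}\label{sec:svgd}

\begin{assumption}\label{ass:kernel}
Constants $M,C_V>0$ are given, and:
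\begin{itemize}
\item[A1] The kernel $k(x,y)=\kappa(x-y)$ on $\R^d$ is symmetric and positive definite, and $\kappa\in C^2$ has a Lipschitz Hessian.
\item[A2] All scores belong to the set $\cS$ of fields $s=\nabla\log\pi$, with $\pi$ a positive $C^2$ probability density, such that $\|s\|_\infty\le C_V$ and $\Lip(s)\le M$.
\end{itemize}
\end{assumption}

The class of targets is that of \cite{WZ}. The kernel has one more derivative than required there, which still admits Gaussian, inverse multiquadric and Mat\'ern-$3/2$ kernels. By Bochner's theorem,
\begin{equation}\label{eq:bochner}
\kappa(z)=\int e^{i\xi\cdot z}\Lambda(\dd\xi),\qquad \Lambda\ge0,\qquad \int(1+|\xi|^2)\Lambda(\dd\xi)<\infty .
\end{equation}
The SVGD interaction is
\[
b_s(x,y)=\kappa(x-y)s(y)-\nabla\kappa(x-y).
\]
Fix $B$ such that, for all $s\in\cS$, both $b_s$ and $\nabla_xb_s$ are bounded by $B$ and $B$-Lipschitz in each argument. Note also that $\sup_y\|b_s(\cdot,y)-b_{s'}(\cdot,y)\|_{\BL}\lesssim\|s-s'\|_\infty$.

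For a probability measure $\mu$ and a step size $\gamma>0$, define the flow by $\Phi^{s,\mu}_0=\id$ and
\begin{equation}\label{eq:flow}
\Phi^{s,\mu}_{n+1}=(\id+\gamma v_n^{s,\mu})\circ\Phi^{s,\mu}_n,\qquad
v^{s,\mu}_n(x)=\int b_s\big(x,\Phi^{s,\mu}_n(y)\big)\,\mu(\dd y).
\end{equation}
It describes both systems of interest.
\begin{enumerate}
\item \textbf{Mean field:} the law after $n$ steps is $\rho^s_n=(\Phi_n^{s,\rho_0})_\sharp\rho_0$.
\item \textbf{Interacting particles:} let $\hr_0$ be the empirical measure of i.i.d.\ points $X_0^1,\dots,X_0^N\sim\rho_0$. The SVGD particles are $X_n^i=\Phi_n^{s,\hr_0}(X_0^i)$, and $\hr^s_n$ is their empirical measure.
\end{enumerate}
As in the descent analysis of \cite{Korba}, we take steps small enough to be invertible.

\begin{assumption}\label{ass:step}
The step size satisfies $\gamma B\le1/2$.
\end{assumption}

The following lemma is the usual Gronwall analysis \cite{Korba,WZ}, extended to the Jacobians of the flows.

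\begin{lemma}\label{lem:flow}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:step}, the following hold for $n\le T/\gamma$.
\begin{itemize}
\item[(a)] $\Phi_n^{s,\mu}$ is a $C^1$ diffeomorphism. Its Jacobian and that of its inverse have $\BL$ norm $\lesssim1$.
\item[(b)] $\|\Phi_n^{s,\mu}-\Phi_n^{s',\mu}\|_{\BL}\lesssim\|s-s'\|_\infty$.
\item[(c)] If $\mu,\mu'$ are the empirical measures of $(x_i)_{i\le N}$ and $(x_i')_{i\le N}$, then
\[\|\Phi_n^{s,\mu}-\Phi_n^{s,\mu'}\|_{\BL}\lesssim\frac1N\sum_{i=1}^N\min\{|x_i-x_i'|,1\}.\]
\item[(d)] $\E\big[\|\Phi_n^{s,\hr_0}-\Phi_n^{s,\rho_0}\|_{\BL}^2+\|v_n^{s,\hr_0}-v_n^{s,\rho_0}\|_{\BL}^2\big]\lesssim1/N$.
\end{itemize}
\end{lemma}

\section{Multilevel Stein variational gradient descent}\label{sec:ml}

\subsection{The estimator}

\begin{assumption}\label{ass:levels}
There are $\beta,q,\Capp>0$ and scores $s_\ell\in\cS$, $\ell\in\N_0$, with $\|s_\ell-s\|_\infty\le\Capp2^{-\beta\ell}$. One evaluation of $s_\ell$ costs $2^{q\ell}$.
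\end{assumption}

Draw independent initial samples of sizes $N_0,\dots,N_L$ from $\rho_0$. Let $\hr_n^{\,s',\ell}$ be the empirical measure obtained from the $\ell$th sample with the score $s'$. The estimator of \cite{WZ} for $\rho^s_n[\varphi]$ is
\begin{equation}\label{eq:ML}
\hr_n^{\ML}[\varphi]=\hr_n^{\,s_0,0}[\varphi]+\sum_{\ell=1}^L\Big(\hr_n^{\,s_\ell,\ell}[\varphi]-\hr_n^{\,s_{\ell-1},\ell}[\varphi]\Big).
\end{equation}
As in \cite{WZ}, only score evaluations are counted. Up to a factor of two, the cost is
\[
\cost_{\ML}=n\sum_{\ell=0}^LN_\ell2^{q\ell}.
\]
For two ensembles started from the same $N$ particles, we define the \emph{level error} and its worst case by
\begin{align*}
D_n(s,s',\varphi)&=(\hr_n^{s'}-\hr_n^s)[\varphi]-(\rho_n^{s'}-\rho_n^s)[\varphi],\\
\cE_n(\delta,N)&=\sup\big\{\|D_n(s,s',\varphi)\|_{L^2}:\ s,s'\in\cS,\ \|s-s'\|_\infty\le\delta,\ \Lip(\varphi)\le1\big\}.
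\end{align*}

\subsection{Smoothness of the initial distribution}

\begin{assumption}\label{ass:init}
There are $\alpha\in[0,1]$ and $K\ge1$ such that
\begin{equation}\label{eq:modulus}
\|\rho_0(\cdot+h)-\rho_0\|_{\TV}\le K|h|^\alpha\qquad\text{for all }h\ne0 .
\end{equation}
\end{assumption}

Every distribution satisfies this with $\alpha=0$ and $K=2$. For $0<\alpha<1$ it defines the Besov space $B^\alpha_{1,\infty}$, and for $\alpha=1$ it means that $\rho_0$ has a BV density. We write $\alpha(\rho_0)$ for the supremum of the admissible $\alpha\in[0,1]$.

Nondegenerate Gaussians and uniform distributions on convex bodies have BV densities. The Jeffreys prior $\mathrm{Beta}(\frac12,\frac12)$ has $\alpha(\rho_0)=\frac12$. A spike-and-slab prior has $\alpha(\rho_0)=0$, and so does a start by resampling from a fixed earlier ensemble.

\section{Convergence analysis}\label{sec:conv}

\subsection{Main result}\label{ssec:main}

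\begin{theorem}[Error bound]\label{thm:error}
Let Assumptions~\ref{ass:kernel}, \ref{ass:step}, \ref{ass:levels} and~\ref{ass:init} hold. For $\Lip(\varphi)\le1$ and $n\le T/\gamma$,
\[
\|\hr_n^{\ML}[\varphi]-\rho_n^s[\varphi]\|_{L^2}\lesssim\frac1{\sqrt{N_0}}+K\sum_{\ell=1}^L\min\Big\{\frac{2^{-\beta\ell}}{N_\ell^{\alpha/2}},\frac{2^{-\alpha\beta\ell}}{\sqrt{N_\ell}}\Big\}+2^{-\beta L}.
\]
The constant may also depend on $\beta$, $\Capp$ and the variance of $\rho_0$. It does not depend on $\gamma$, $L$ or the $N_\ell$.
\end{theorem}

For $\alpha=1$ this is the bound stated in \cite[Theorem~4.1]{WZ} without its factor $L+1$.

\subsection{Variance reduction}\label{ssec:var}

Theorem~\ref{thm:error} follows from an estimate for a single correction. Put
\[
\Omega(\delta,r)=\min\{\delta r^\alpha,\delta^\alpha r\}=\min\{\delta,r\}\max\{\delta,r\}^\alpha .
\]

\begin{theorem}[Level error]\label{thm:level}
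Under Assumptions~\ref{ass:kernel}, \ref{ass:step} and~\ref{ass:init},
\[
\cE_n(\delta,N)\lesssim K\,\Omega(\delta,N^{-1/2})\qquad\text{for all }\delta>0,\ N\ge1,\ n\le T/\gamma .
\]
\end{theorem}

The proof uses the deterministic map $\Theta_n$ that carries one MF flow to the other. We show that $\Theta_n$ also carries one particle system close to the other. This reduces the comparison of two ensembles to testing a single ensemble against functions in
\[
\cG_\delta=\{g:\ \|g\|_\infty\le\delta,\ \Lip(g)\le1\}.
\]
These functions are small, but their Lipschitz constants are not. The smoothness of $\rho_0$ enters at this point.

\begin{proposition}\label{prop:small}
Under the assumptions of Theorem~\ref{thm:level}, for $\delta\le1$, $g\in\cG_\delta$, $z\in\R^d$ and $n\le T/\gamma$,
\[
\E\big[|\hr^s_n[g]-\rho^s_n[g]|^2\ \big|\ X_0^1=z\big]^{1/2}\lesssim K\,\Omega(\delta,N^{-1/2}).
\]
\end{proposition}

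\begin{remark}
Suppose in addition that $\nabla\varphi$, $\nabla s$ and $\nabla s'$ are Lipschitz and that $\|\nabla s-\nabla s'\|_\infty\lesssim\delta$, in analogy with \cite{HST}. The test functions in the proof of Theorem~\ref{thm:level} then lie in $C\delta\,\cG_1$, and the level error is $O(\delta N^{-1/2})$ for every $\rho_0$. A loss therefore requires roughness both in $\rho_0$ and in the remaining data.
\end{remark}

\subsection{Lower bounds}\label{ssec:lower}

Neither bounded variation nor the step size restriction can be dropped from the case $\alpha=1$.

\begin{proposition}\label{prop:bv}
Let $d=1$, let Assumption~\ref{ass:kernel} hold, and let $0\le\kappa(z)<\kappa(0)$ for $z\ne0$. Consider the property
\begin{equation}\label{eq:ideal}
\sup_{\delta>0,\ N\ge1}\ \delta^{-1}\sqrt N\,\cE_1(\delta,N)<\infty .
\end{equation}
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:step}, \eqref{eq:ideal} implies that $\rho_0$ is a point mass or has a density of locally bounded variation.
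\item[(ii)] For $\kappa(z)=e^{-z^2/2}$ and $\rho_0=\mathcal N(0,1)$, there is a step size for which \eqref{eq:ideal} fails.
\end{itemize}
\end{proposition}

For quantitative lower bounds in any dimension, we use the following setting.

\begin{assumption}\label{ass:lower}
The function $\kappa$ is $C^\infty$, and $0\le\kappa(z)<\kappa(0)$ for $z\ne0$. The set $\Sigma=\supp\rho_0$ is compact and contains at least two points.
\end{assumption}

The next result says that the level error detects the oscillations of $\rho_0$ on scales finer than both $\delta$ and $N^{-1/2}$. It holds for every $N$, which is needed to exclude all choices of ensemble sizes.

\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:lower}, there are $T_0,R_0>0$, depending only on $\rho_0,\kappa,M,C_V$, with the following property. Let $0<n\gamma\le T_0$, $x_0\in\Sigma$ and $j\in\N$. Let $f=\sum_{|\iota|=j}\partial^\iota f_\iota$ satisfy $\Lip(f)\le1$, where the $f_\iota$ are smooth, bounded by $\Gamma$ and supported in a compact set $S\subset\Ball(x_0,R_0)$. Then, for $0<\delta\le C_V/8$ and $N\ge1$,
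\[
|\rho_0[f]|\le C\,\cE_n(\delta,N)+C\,\Gamma\max_{h\in\{\delta,N^{-1/2}\}}h^{-j}\rho_0(S^h).
\]
Here $C$ may depend on $\rho_0$, $j$ and $n\gamma$, but not on $f$, $\Gamma$, $S$, $\delta$ or $N$.
\end{proposition}

\section{Complexity analysis}\label{sec:complexity}

Fix $\rho_0$, $\kappa$, $\gamma$ and the constants in Assumptions~\ref{ass:kernel} and~\ref{ass:levels}. Call a choice $(L,N_0,\dots,N_L)$ \emph{$\varepsilon$-accurate} if $\|\hr_n^{\ML}[\varphi]-\rho_n^s[\varphi]\|_{L^2}\le\varepsilon$ for all admissible $s$ and $(s_\ell)$ and all $\varphi$ with $\Lip(\varphi)\le1$. Let $\cost_n^*(\varepsilon)$ be the least cost of such a choice. With the convention $2/0=\infty$, define
\[
p(\alpha)=\max\Big\{2,\ \frac q\beta,\ \frac{2+q/\beta}{1+\alpha}\Big\}=
\begin{cases}
2,& q/\beta\le2\alpha,\\[1mm]
\dfrac{2+q/\beta}{1+\alpha},&2\alpha\le q/\beta\le2/\alpha,\\[3mm]
q/\beta,& q/\beta\ge2/\alpha .
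\end{cases}
\]
In this section, constants may depend on all fixed data.

\begin{theorem}[Multilevel complexity]\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:error}, for each $\varepsilon\in(0,\frac12)$ there is a choice which is $\varepsilon$-accurate for all $n\le T/\gamma$ and satisfies
\[
\cost_{\ML}\lesssim
\begin{cases}
n\,\varepsilon^{-p(\alpha)},& q/\beta\notin\{2\alpha,2/\alpha\},\\
n\,\varepsilon^{-p(\alpha)}|\log\varepsilon|^{1+2/\alpha},&q/\beta\in\{2\alpha,2/\alpha\}.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Exact exponent]\label{thm:exact}
Let Assumptions~\ref{ass:kernel}, \ref{ass:levels} and~\ref{ass:lower} hold. There is $T_0>0$, depending only on $\rho_0,\kappa,M,C_V$, such that for $0<n\gamma\le T_0$,
\[
\limsup_{\varepsilon\to0}\frac{\log\cost^*_n(\varepsilon)}{\log(1/\varepsilon)}=p\big(\alpha(\rho_0)\big).
\]
If $\rho_0$ has an atom and $\alpha=0$, or if its density is proportional to $|x|^{\alpha-d}\mathbf 1_{\{|x|<1\}}$ with $0<\alpha<1$, then moreover $\cost^*_n(\varepsilon)\gtrsim\varepsilon^{-p(\alpha)}$ for all small $\varepsilon$.
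\end{theorem}

If accuracy is required for all $n\le T/\gamma$ at once, the two theorems give the same exponent for every horizon $T$ and every $\gamma\le\min\{T,T_0\}$. The classical exponent $\max\{2,q/\beta\}$ is attained precisely when
\[
\alpha(\rho_0)\ge\min\Big\{\frac q{2\beta},\frac{2\beta}q\Big\}.
\]
Below this threshold, the dominant level has accuracy $2^{-\beta\ell}\asymp\varepsilon^{1/(1+\alpha)}$. For $q=2\beta$, for instance, the exponent is $2$ for a uniform start, $8/3$ for the Jeffreys prior and $4$ for a start with an atom. The last value is the single-level exponent.

\section{An explicit example}\label{sec:example}

Theorem~\ref{thm:exact} is a worst-case statement. We now give one fixed problem, for arbitrary $\gamma>0$ and $n\ge1$, which satisfies all assumptions of \cite{WZ} and violates the error bound stated there.

Let $d=1$, $t=n\gamma$ and $\delta_\ell=2^{-\beta\ell}$. Let $\kappa$ be the convolution of an even smooth bump with itself, scaled so that $\supp\kappa\subset[-1,1]$ and $\kappa(0)=1$. Let $\rho_0$ be uniform on $\{-2,0\}$. Choose a smooth $s$ which equals $1$ on $[0,2t]$, equals $-1$ on $[-2-2t,-2]$, and equals $-\sign x$ for large $|x|$. Put
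\[
s_\ell=s+\delta_\ell/2,\qquad\varphi(x)=(x-t/2)_+ .
\]

\begin{proposition}\label{prop:example}
For this problem there is $c>0$ such that $\|\hr_n^{\ML}[\varphi]-\rho^s_n[\varphi]\|_{L^2}\ge c\,\delta_\ell$ whenever $1\le\ell\le L$ and $N_\ell\le\delta_{\ell-1}^{-2}$.
\end{proposition}

\begin{proof}
Let $\vartheta$ be the fraction of the $\ell$th sample that starts at $0$. The two groups of particles move apart and never interact. Since $\kappa'(0)=0$, the right group arrives at $t\vartheta(1+\delta_m/2)$ under the score $s_m$. The $\ell$th correction in \eqref{eq:ML} is therefore
\[
t\vartheta\Big[\big(\vartheta(1+\delta_\ell/2)-\tfrac12\big)_+-\big(\vartheta(1+\delta_{\ell-1}/2)-\tfrac12\big)_+\Big].
\]
Its modulus is at least $t(\delta_{\ell-1}-\delta_\ell)/8$ if $\vartheta\ge\frac12$, an event of probability at least $\frac12$. As $\delta_{\ell-1}\le N_\ell^{-1/2}$, it vanishes if $\vartheta\le\frac12-\frac14N_\ell^{-1/2}$. The probability of this second event is positive for each $N_\ell$ and has a positive limit, so it is bounded below. Hence the correction has variance at least $c^2\delta_\ell^2$, and it is independent of the other terms in \eqref{eq:ML}.
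\end{proof}

The choice in \cite[Theorem~5.2]{WZ} is $\delta_L\asymp\varepsilon$ and $N_\ell\asymp(L+1)^4\delta_\ell^2\varepsilon^{-2}$. For it, the bound of \cite[Theorem~4.1]{WZ} is $O(\varepsilon)$. But Proposition~\ref{prop:example} applies to a level with $\delta_\ell\asymp\sqrt\varepsilon/(L+1)$, so the true error is at least of order $\sqrt\varepsilon/|\log\varepsilon|$.

The step that fails is \cite[Lemma~4.4]{WZ}. The mean square distance between a level-$\ell$ particle and its MF copy does not depend on $N_0,\dots,N_{\ell-1}$. In the example its square root has order $N_\ell^{-1/2}$, whereas that lemma would give $2^{-\beta\ell}N_\ell^{-1/2}$ as the coarser ensembles grow.

\section{Conclusions}

For Lipschitz data, the efficiency of multilevel SVGD is decided by the smoothness of the initial distribution. Since the user chooses this distribution, the practical condition is mild: a BV density and small steps give the classical multilevel exponent.

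Our general lower bound is proved for compact support, and at an individual iteration only when $n\gamma\le T_0$. We do not claim that the logarithmic factors in Theorem~\ref{thm:upper} are optimal. The constants depend on $d$ and $T$, and we have kept the bounded scores and the cost model of \cite{WZ}. For $d\ge2$, an exact description of the distributions satisfying \eqref{eq:ideal} remains open.

\appendix

\section{Proofs of Section~\ref{sec:svgd}}

Throughout the appendix, $r=N^{-1/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
We have $|\nabla v_n|\le B$ and $\Lip(\nabla v_n)\le B$. Hence $\id+\gamma v_n$ is a diffeomorphism with Lipschitz constant at most $1+\gamma B$, and its inverse has Lipschitz constant at most $1+2\gamma B$. Moreover,
\[
\Lip(\nabla\Phi_{n+1})\le(1+\gamma B)\Lip(\nabla\Phi_n)+\gamma Be^{2BT}.
\]
Iterating these bounds and using $\nabla\Phi_n^{-1}=(\nabla\Phi_n)^{-1}\circ\Phi_n^{-1}$ proves (a).

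Let $\Phi,\Phi'$ be the flows for $(s,\mu)$ and $(s',\mu')$, and set
\[
d_n=\|\Phi_n-\Phi_n'\|_{\BL},\qquad a_n=\Big\|\int b_s(\cdot,\Phi_n(y))\,(\mu-\mu')(\dd y)\Big\|_{\BL}.
\]
The chain rule, (a) and the bounds on $b_s$ give
\[
d_{n+1}\le(1+C\gamma)d_n+C\gamma\|v_n-v_n'\|_{\BL},\qquad
\|v_n-v_n'\|_{\BL}\lesssim d_n+\|s-s'\|_\infty+a_n .
\]
By Gronwall's inequality, $d_n\lesssim\|s-s'\|_\infty+\gamma\sum_{m<n}a_m$. This yields (b). It also yields (c), since $y\mapsto b_s(\cdot,\Phi_n(y))$ is bounded and Lipschitz in the $\BL$ norm. For (d), take $\mu=\rho_0$ and $\mu'=\hr_0$. By \eqref{eq:bochner},
\[
a_n\le\int(1+|\xi|)\,\Big|(\hr_0-\rho_0)\big[e^{-i\xi\cdot\Phi_n}(s\circ\Phi_n-i\xi)\big]\Big|\,\Lambda(\dd\xi).
\]
Since $\Phi_n$ is deterministic, $\|a_n\|_{L^2}\le r\int(1+|\xi|)(C_V+|\xi|)\Lambda(\dd\xi)\lesssim r$.
\end{proof}

By (a) and the chain rule, any two flows also satisfy
\begin{equation}\label{eq:compose}
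\|\Phi_n^{-1}\circ\Phi_n'-\id\|_{\BL}+\|\Phi_n'\circ\Phi_n^{-1}-\id\|_{\BL}\lesssim\|\Phi_n-\Phi'_n\|_{\BL}.
\end{equation}

\section{Proofs of Section~\ref{sec:conv}}

\subsection{Proofs of Section~\ref{ssec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The error equals
\[
(\hr_n^{\,s_0,0}-\rho_n^{s_0})[\varphi]+\sum_{\ell=1}^LD_n(s_{\ell-1},s_\ell,\varphi)+(\rho_n^{s_L}-\rho_n^s)[\varphi],
\]
where the $\ell$th summand uses $N_\ell$ particles. With $\hP_n$ and $\Phi_n$ denoting the particle and MF flows for $s_0$, the first term is
\[
\hr_0[\varphi\circ\hP_n-\varphi\circ\Phi_n]+(\hr_0-\rho_0)[\varphi\circ\Phi_n].
\]
Its $L^2$ norm is $\lesssim N_0^{-1/2}$ by Lemma~\ref{lem:flow}(a),(d). The last term is $O(2^{-\beta L})$ by Lemma~\ref{lem:flow}(b). To the summands we apply Theorem~\ref{thm:level} with $\delta=(1+2^\beta)\Capp2^{-\beta\ell}$.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:var}}

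We first pass from translations to Lipschitz deformations.

\begin{lemma}\label{lem:deform}
Let a probability measure $\mu$ on $\R^m$ satisfy \eqref{eq:modulus}. For $\delta\le1$, $g\in\cG_\delta$ and bounded Lipschitz $u:\R^m\to\R^m$,
\[
|\mu[g\circ(\id+u)]-\mu[g]|\le C_mK\,\Omega(\delta,\|u\|_{\BL}).
\]
\end{lemma}

\begin{proof}
Let $h=\|u\|_{\BL}$. If $h>\frac12$, then $\Omega(\delta,h)\ge\delta/2$ and the claim is trivial. Otherwise put $a=\max\{\delta,h\}\le1$ and $\nu=\mu*\eta_a$, where $\eta$ is a smooth probability density supported in the unit ball. By \eqref{eq:modulus} and $\int\nabla\eta=0$,
\[
\|\mu-\nu\|_{\TV}\le Ka^\alpha,\qquad\|\nabla\nu\|_{L^1}\lesssim Ka^{\alpha-1}.
\]
The maps $H_\theta=\id+\theta u$, $\theta\in[0,1]$, are bi-Lipschitz bijections. Almost everywhere, $\det\nabla H_\theta\ge2^{-m}$ and $|\det\nabla H_\theta-1|\lesssim h$. Changing variables, and using $\nu\circ H_1-\nu=\int_0^1u\cdot(\nabla\nu)\circ H_\theta\,\dd\theta$, we find
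\[
|\nu[g\circ H_1-g]|\le\delta\int|\nu-(\nu\circ H_1)\det\nabla H_1|\,\dd x\lesssim\delta h\,(1+\|\nabla\nu\|_{L^1})\lesssim K\delta ha^{\alpha-1}.
\]
Also $|(\mu-\nu)[g\circ H_1-g]|\le Ka^\alpha\min\{2\delta,h\}$. Both bounds are $\lesssim K\Omega(\delta,h)$.
\end{proof}

The next proof removes two particles and conditions on the rest. This is a standard device, used for example in \cite{ST}. Here the effect of reinserting the pair is treated as a deformation of its joint initial law, so that no derivative falls on $g$.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
After subtracting a constant, $\rho_n^s[g]=0$ and $|g|\le2\delta$. Since $\delta r\le\Omega(\delta,r)$, we may assume $N\ge3$. Write $x_i=X_0^i$, fix $x_1=z$, and let $\E$ denote integration over $x_2,\dots,x_N$. At most $3N$ pairs $(i,j)$ satisfy $i=j$ or $1\in\{i,j\}$. By exchangeability,
\begin{equation}\label{eq:pairs}
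\E\,\hr_n^s[g]^2\le12\delta^2r^2+|\E[g(X_n^2)g(X_n^3)]|.
\end{equation}

Let $\Phi=\Phi_n^{s,\rho_0}$ and $\hP=\Phi_n^{s,\hr_0}$. Let $\Psi$ be the flow at time $n$ for the configuration $(z,0,0,x_4,\dots,x_N)$. Fix $x_4,\dots,x_N$ and set
\[
u(x;x_2,x_3)=\Psi^{-1}(\hP(x))-x .
\]
By Lemma~\ref{lem:flow}(c) and \eqref{eq:compose}, $\|u(\cdot\,;x_2,x_3)\|_{\BL}\lesssim1/N$. By Lemma~\ref{lem:flow}(a),(c), $u$ is also $C/N$-Lipschitz in $(x_2,x_3)$, uniformly in $x$. Hence the vector field
\[
U(x_2,x_3)=\big(u(x_2;x_2,x_3),\,u(x_3;x_2,x_3)\big)
\]
on $\R^{2d}$ satisfies $\|U\|_{\BL}\lesssim r^2$. With $G(y,y')=g(\Psi(y))\,g(\Psi(y'))$ we have
\[
g(X_n^2)g(X_n^3)=G\circ(\id+U)(x_2,x_3),\qquad G\in C\delta\,\cG_\delta .
\]
The measure $\rho_0\otimes\rho_0$ satisfies \eqref{eq:modulus} with constant $2K$. Lemma~\ref{lem:deform} therefore gives
\begin{equation}\label{eq:two}
\big|\E[g(X_n^2)g(X_n^3)\mid x_4,\dots,x_N]-\rho_0[g\circ\Psi]^2\big|\lesssim K\delta\,\Omega(\delta,r^2)\le K\Omega(\delta,r)^2 .
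\end{equation}
The last inequality holds because $\delta\,\Omega(\delta,r^2)=\min\{\delta^2r^{2\alpha},\delta^{1+\alpha}r^2\}$ and $\delta\le1$.

Next apply Lemma~\ref{lem:deform} to $g\circ\Phi$ and the map $\Phi^{-1}\circ\Psi$. Since $\rho_0[g\circ\Phi]=0$, we obtain
\[
|\rho_0[g\circ\Psi]|\lesssim K\Omega(\delta,\|\Psi-\Phi\|_{\BL}).
\]
The configuration defining $\Psi$ differs from an i.i.d.\ sample in three entries. Thus $\E\|\Psi-\Phi\|_{\BL}^2\lesssim r^2$ by Lemma~\ref{lem:flow}(c),(d). Jensen's inequality gives $\E\,\rho_0[g\circ\Psi]^2\lesssim K^2\Omega(\delta,r)^2$. Together with \eqref{eq:pairs} and \eqref{eq:two}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
As $\|s-s'\|_\infty\le2C_V$, it suffices to treat $\delta\le1$ and $\|s-s'\|_\infty\lesssim\delta$. Primes mark the objects belonging to $s'$, and $\Phi_n,v_n$ refer to the MF system. Put $\Theta_n=\Phi_n'\circ\Phi_n^{-1}$. Then $(\Theta_n)_\sharp\rho_n=\rho_n'$. By Lemma~\ref{lem:flow}(b), \eqref{eq:compose} and \eqref{eq:flow},
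\begin{equation}\label{eq:conj}
\|\Theta_n-\id\|_{\BL}\lesssim\delta,\qquad
\Theta_{n+1}\circ(\id+\gamma v_n)=(\id+\gamma v_n')\circ\Theta_n .
\end{equation}
Define
\[
Y_n^i=\Theta_n(X_n^i),\qquad w_n^i=(\hr_n-\rho_n)[b_s(X_n^i,\cdot)],\qquad
g_n(x,y)=b_{s'}(\Theta_n(x),\Theta_n(y))-b_s(x,y).
\]
Since $X_{n+1}^i=X_n^i+\gamma v_n(X_n^i)+\gamma w_n^i$, \eqref{eq:conj} gives
\[
Y_{n+1}^i=Y_n^i+\gamma v_n'(Y_n^i)+\gamma w_n^i+O(\gamma\delta|w_n^i|).
\]
Using $v_n'(Y_n^i)=\rho_n[b_{s'}(Y_n^i,\Theta_n(\cdot))]$, we can rewrite this as
\begin{equation}\label{eq:residual}
Y_{n+1}^i=Y_n^i+\frac\gamma N\sum_{j=1}^Nb_{s'}(Y_n^i,Y_n^j)-\gamma(\hr_n-\rho_n)[g_n(X_n^i,\cdot)]+O(\gamma\delta|w_n^i|).
\end{equation}
Thus the $Y_n^i$ follow SVGD with the score $s'$, up to the last two terms.

By \eqref{eq:conj} and the bounds on $b_s$, we have $|g_n|\lesssim\delta$, and $g_n$ is $C$-Lipschitz in $y$. Furthermore,
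\[
\nabla_xg_n(x,y)=\nabla_xb_{s'}(\Theta_n(x),\Theta_n(y))\,\nabla\Theta_n(x)-\nabla_xb_s(x,y)=O(\delta),
\]
because $\nabla_xb_s$ contains no derivative of $s$. By Lemma~\ref{lem:flow}(d), replacing the first argument $X_n^i$ of $g_n$ by $\Phi_n(X_0^i)$ causes an error $O(\delta r)$ in $L^2$. The same lemma gives $\|w_n^i\|_{L^2}\lesssim r$. Given $X_0^i$, the components of $g_n(\Phi_n(X_0^i),\cdot)$ are deterministic functions in $C\cG_\delta$, so Proposition~\ref{prop:small} applies to them. The last two terms of \eqref{eq:residual} therefore have $L^2$ norm $\lesssim\gamma K\Omega(\delta,r)$.

The quantity $e_n=\|(X')_n^i-Y_n^i\|_{L^2}$ does not depend on $i$. It satisfies $e_0=0$ and
\[
e_{n+1}\le(1+2\gamma B)e_n+C\gamma K\Omega(\delta,r),
\]
so $e_n\lesssim K\Omega(\delta,r)$. Finally,
\[
D_n(s,s',\varphi)=\frac1N\sum_{i=1}^N\big(\varphi((X')_n^i)-\varphi(Y_n^i)\big)+(\hr_n-\rho_n)[\varphi\circ\Theta_n-\varphi].
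\]
The first term has norm at most $e_n$. Proposition~\ref{prop:small} bounds the second, since $\varphi\circ\Theta_n-\varphi\in C\cG_\delta$.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:lower}}\label{app:lower}

From now on we write $\mu=\rho_0$ and $\hmu=\hr_0$, and constants may depend on $\mu$.

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
In this proof constants may also depend on $\gamma$. Assume \eqref{eq:ideal}. Let $c=\min\{M,C_V/2\}$ and $s(x)=\sigma-c\tanh x$ with $\sigma\in\{0,c/2\}$. Then $s+\delta\in\cS$ for small $\delta\ge0$. Let $\Phi,\hP$ be the MF and particle flows after one step, and put $m=\kappa*\mu$ and $\widehat m=\kappa*\hmu$. Replacing $s$ by $s+\delta$ adds $\gamma\delta m$ to $\Phi$ and $\gamma\delta\widehat m$ to $\hP$.

Take $g\in C_c^\infty(\R)$ with $|g|\le1$, and let $\varphi'=g$. Letting $\delta\to0$ in \eqref{eq:ideal} gives
\[
\|\hmu[(g\circ\hP)\widehat m]-\mu[(g\circ\Phi)m]\|_{L^2}\le Cr .
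\]
Both $\hmu[|\widehat m-m|]$ and $(\hmu-\mu)[(g\circ\Phi)m]$ are $O(r)$ in $L^2$. Hence $Y=\hmu[(g\circ\hP-g\circ\Phi)m]$ satisfies $\|Y\|_{L^2}\le Cr$, with $C$ independent of $g$.

Put $\bar b(x,y)=b_s(x,y)-\mu[b_s(x,\cdot)]$ and $W(x)=\hmu[\bar b(x,\cdot)]$, so that $\hP-\Phi=\gamma W$. For fixed $g$,
\[
Y=\gamma\,\hmu[(g'\circ\Phi)mW]+O(\hmu[W^2]),
\]
and the remainder is $O(r^2)$ in $L^2$ by the fourth moment bound for independent sums. Fix $x_0\in\R$ and multiply by $W(x_0)$. The main term becomes a triple sum containing the factors $\bar b(X_0^i,X_0^j)\,\bar b(x_0,X_0^l)$. A summand has mean zero unless $j=l$, and the summands with $i=j=l$ are negligible. Therefore
\[
\lim_{N\to\infty}N\,\E[YW(x_0)]=\gamma\,\mu[(g'\circ\Phi)mw],\qquad w(x)=\mu[\bar b(x,\cdot)\,\bar b(x_0,\cdot)].
\]
By the Cauchy--Schwarz inequality, the limit is bounded independently of $g$. This means that
\begin{equation}\label{eq:pushBV}
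\Phi_\sharp(mw\,\mu)\quad\text{has a BV density.}
\end{equation}

(i) Let $\mu$ not be a point mass, and let $x_0\in\supp\mu$. Then $m(x_0)>0$, and $\kappa(x_0-\cdot)$ is not $\mu$-almost surely constant. So $w(x_0)>0$ for at least one of the two values of $\sigma$. The function $mw$ is Lipschitz, and $\Phi$ is a diffeomorphism as in Lemma~\ref{lem:flow}(a). By \eqref{eq:pushBV}, $\mu$ has a BV density near $x_0$.

(ii) Here $v_0=\kappa*((s+\id)\mu)$ is real analytic and not identically zero, and both $v_0$ and $v_0'$ vanish at infinity. Hence $v_0'$ attains a negative minimum at some $x_0$. For $\gamma=-1/v_0'(x_0)$, the map $\Phi$ is an increasing homeomorphism with $\Phi'(x_0)=0$. The function $b_s(x_0,y)=\kappa(x_0-y)(s(y)+x_0-y)$ is not constant in $y$, so $w(x_0)>0$. The density in \eqref{eq:pushBV} is then unbounded near $\Phi(x_0)$, a contradiction.
\end{proof}

We now work under Assumption~\ref{ass:lower}, with $t=n\gamma\le\min\{1,1/(2B)\}$. All derivatives of $\kappa$ are bounded, by Bochner's theorem. Let $\sigma_0=C_V/8$. Choose a smooth, radially nondecreasing potential $V$ that vanishes on a large ball containing $\Sigma^B$, with $|\nabla^2V|\le M$ and $|\nabla V|\le C_V/2$, and with $|\nabla V|=C_V/2$ outside a compact set. Then
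\[
s_\sigma=\sigma-\nabla V\in\cS\qquad\text{for }\sigma\in\R^d,\ |\sigma|\le2\sigma_0 .
\]
Particles move with speed at most $B$. Those starting in $\Sigma$ therefore see only the constant score $\sigma$ up to time $t$.

For $\nu\in\{\mu,\hmu\}$ put $A_n^\nu(\sigma,x)=\Phi_n^{s_\sigma,\nu}(x)-x$. Let $\|\cdot\|_j$ be the $C^j_b$ norm in $(\sigma,x)$, and define
\[
\zeta=\kappa*(\hmu-\mu),\qquad Q=\sup\{|(\hmu-\mu)[g]|:\|g\|_{C_b^d}\le1\}\le2 .
\]
Multiplying $g$ by a cutoff shows that $Q\lesssim\|\hmu-\mu\|_{H^{-d}}$. Point masses are uniformly bounded in this Hilbert space, so $\|Q\|_{L^2}\lesssim r$. The function $\zeta$ and each of its derivatives are $O(Q)$.

\begin{lemma}\label{lem:expand}
For every $j$ there is $C_j$, independent of $N$, $n$ and $\gamma$, such that
\[
\|A_n^\nu-t(\sigma\,\kappa*\nu-\nabla\kappa*\nu)\|_j\le C_jt^2,\qquad
\|A_n^{\hmu}-A_n^\mu-t(\sigma\zeta-\nabla\zeta)\|_j\le C_jt^2Q .
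\]
\end{lemma}

\begin{proof}
We have $A_{m+1}^\nu=A_m^\nu+\gamma F^\nu(A_m^\nu)$, where
\[
F^\nu(A)(\sigma,x)=\int(\sigma\kappa-\nabla\kappa)\big(x-y+A(\sigma,x)-A(\sigma,y)\big)\,\nu(\dd y).
\]
Clearly $\|F^\nu(A)\|_0\lesssim1$. Derivatives of $A$ of top order enter the chain rule linearly. Hence $\|F^\nu(A)\|_j\lesssim1+\|A\|_j$ whenever $\|A\|_{j-1}\lesssim1$. Induction on $j$ and Gronwall's inequality give $\|A_m^\nu\|_j\lesssim t$ for $m\le n$. On bounded sets, $F^\nu$ is Lipschitz for $\|\cdot\|_j$. So $\|F^\nu(A_m^\nu)-F^\nu(0)\|_j\lesssim t$, and summation over $m$ proves the first estimate.

For the second, write
\[
F^{\hmu}(A_m^{\hmu})-F^\mu(A_m^\mu)=\big[F^{\hmu}(A_m^{\hmu})-F^{\hmu}(A_m^\mu)\big]+\big[F^{\hmu-\mu}(A_m^\mu)-F^{\hmu-\mu}(0)\big]+(\sigma\zeta-\nabla\zeta).
\]
Up to constants, the three terms have norms at most $\|A_m^{\hmu}-A_m^\mu\|_j$, $Q\|A_m^\mu\|_{j+d}$ and $Q$. Gronwall's inequality yields $\|A_m^{\hmu}-A_m^\mu\|_j\lesssim tQ$. Both brackets are thus $O(tQ)$, and summation completes the proof.
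\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We construct a family of problems whose level errors consist of $\mu[f]$ and three oscillating terms. Averaging over the family makes these three terms small.

\emph{Step 1: the family.} Let $R(\sigma,\cdot)$ be the inverse of $\Phi_n^{s_\sigma,\mu}$. By Lemmas~\ref{lem:flow}(a) and~\ref{lem:expand} and implicit differentiation, $R(\sigma,x)-x$ and each of its derivatives are $O(t)$. For $|\sigma|,|\tau|\le\sigma_0$ put
\[
\varphi_\sigma=f\circ R(\sigma,\cdot),\qquad P^\nu_{\sigma,\tau}(x)=R\big(\sigma,x+A_n^\nu(\sigma+\tau,x)\big).
\]
Then $\Lip(\varphi_\sigma)\lesssim1$ and $P^\mu_{\sigma,0}=\id$. The level error $D(\sigma,\tau)=D_n(s_\sigma,s_{\sigma+\tau},\varphi_\sigma)$ equals
\begin{equation}\label{eq:four}
D(\sigma,\tau)=\hmu[f\circ P^{\hmu}_{\sigma,\tau}]-\hmu[f\circ P^{\hmu}_{\sigma,0}]-\mu[f\circ P^\mu_{\sigma,\tau}]+\mu[f].
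\end{equation}
For $|\tau|\le\delta$ its $L^2$ norm is $\lesssim\cE_n(\delta,N)$.

The fundamental theorem of calculus gives $P^\nu_{\sigma,\tau}(x)-x=J\Delta$, where the matrix $J-I$ and each of its derivatives are $O(t)$, and
\[
\Delta=(A_n^\nu-A_n^\mu)(\sigma+\tau,x)+\big[A_n^\mu(\sigma+\tau,x)-A_n^\mu(\sigma,x)\big].
\]
The bracket and each of its $\sigma$-derivatives are $O(t|\tau|)$. Lemma~\ref{lem:expand} now shows that $|P^\mu-x|\lesssim t|\tau|$ and, for every $i\ge0$,
\begin{align}
\nabla_\tau P^\nu&=t\big((\kappa*\nu)(x)I+O(t)\big),&|\nabla_\tau^i(P^\nu-x)|&\le C_it,\label{eq:dtau}\\
\nabla_\sigma P^{\hmu}&=t\big(\zeta(x)I+O(tQ+|\tau|)\big),&|\nabla_\sigma^i(P^{\hmu}-x)|&\le C_it(Q+|\tau|).\label{eq:dsigma}
\end{align}

\emph{Step 2: an event of nondegeneracy.} By Assumption~\ref{ass:lower} and compactness, the mean and the variance of $\kappa(x_0-X_0^1)$ are bounded away from zero, uniformly in $x_0\in\Sigma$. Thus $\zeta(x_0)$ is centred, with $\E\zeta(x_0)^2\asymp r^2$ and $\E\zeta(x_0)^4\lesssim r^4$. H\"older's inequality gives $\E\zeta(x_0)_+=\frac12\E|\zeta(x_0)|\gtrsim r$. By the Paley--Zygmund and Chebyshev inequalities, there are $c_1,c_2,C_1>0$ such that
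\[
E=\{\zeta(x_0)\ge2c_1r,\ Q\le C_1r\}
\]
has probability at least $c_2$ for all $N\ge1$. As $|\nabla\zeta|\lesssim Q$, we can fix $R_0$ such that $\zeta\ge c_1r$ on $\Ball(x_0,2R_0)$ whenever $E$ occurs. In that case $\kappa*\hmu\ge\kappa*\mu\gtrsim1$ on $\Sigma\cap\Ball(x_0,2R_0)$.

By Step 1, we can choose $T_0$ and $c_3\le1$, independently of $j$, such that the following holds on $E$ for $t\le T_0$. First,
\begin{equation}\label{eq:move}
|P^\nu-x|\le R_0,\qquad|P^\mu-x|\le|\tau|,\qquad|P^{\hmu}-x|\le\max\{r,|\tau|\}.
\end{equation}
In particular, only points $x\in\Sigma\cap\Ball(x_0,2R_0)$ contribute to \eqref{eq:four}. Second, for these points,
\begin{equation}\label{eq:nondeg}
|(\nabla_\tau P^\nu)^{-1}|\lesssim\frac1t,\qquad\text{and}\qquad|(\nabla_\sigma P^{\hmu})^{-1}|\lesssim\frac1{tr}\quad\text{if }|\tau|\le c_3r .
\end{equation}

\emph{Step 3: averaging.} Constants may now depend on $t$ and $j$. Fix a probability density $\theta\in C_c^\infty(\Ball(0,1))$. Suppose that a smooth map $P:\Ball(0,1)\to\R^d$ satisfies $|(\nabla P)^{-1}|\lesssim1/h$ and $|\nabla^iP|\lesssim h$ for $1\le i\le j+1$. Integrating by parts $j$ times with the identity $(\nabla F)\circ P=(\nabla P)^{-\top}\nabla(F\circ P)$ gives
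\begin{equation}\label{eq:ibp}
\Big|\int f(P(u))\,\theta(u)\,\dd u\Big|\lesssim\Gamma h^{-j}.
\end{equation}

Put $\sigma=\sigma_0u$ and $\tau=\delta u'$, and let $\overline D$ be the average of \eqref{eq:four} against $\theta(u)\theta(u')$. On $E$, the bounds \eqref{eq:dtau}, \eqref{eq:dsigma} and \eqref{eq:nondeg} allow us to apply \eqref{eq:ibp} for each fixed $x$, as follows.
\begin{itemize}
\item For the third term, integrate in $u'$, with $h=\delta$.
\item For the second term, integrate in $u$, with $h=r$.
\item For the first term, integrate in $u$ if $\delta\le c_3r$ and in $u'$ otherwise. In both cases $h=\max\{\delta,r\}$ is admissible.
\end{itemize}
In each case only $x\in S^h$ contributes, by \eqref{eq:move}. Hence, on $E$,
\[
|\mu[f]|\le|\overline D|+C\,\Gamma\sum_{h\in\{\delta,r\}}h^{-j}(\mu+\hmu)(S^h).
\]
Multiply by $\mathbf 1_E$ and take expectations. The claim follows from $\mathbb P(E)\ge c_2$, $\E|\overline D|\lesssim\cE_n(\delta,N)$ and $\E\hmu=\mu$.
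\end{proof}

\section{Proofs of Section~\ref{sec:complexity}}

Let $\lambda=q/\beta$ and $\delta_\ell=2^{-\beta\ell}$, so that $2^{q\ell}=\delta_\ell^{-\lambda}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to reach an error $O(\varepsilon)$. Let $L=\lceil\beta^{-1}\log_2(1/\varepsilon)\rceil$ and
\[
m(\delta)=\min\{\delta^{2\alpha}\varepsilon^{-2},(\delta/\varepsilon)^{2/\alpha}\},\qquad a=2/\alpha .
\]
For $\alpha=0$, put instead $m(\delta)=\varepsilon^{-2}$ and $a=2$. Given weights $w_\ell\ge1$ with $\sum_{\ell\le L}w_\ell^{-1}\lesssim1$, choose
\[
N_\ell=\lceil w_\ell^a\,m(\delta_\ell)\rceil .
\]
Then $N_0\ge\varepsilon^{-2}$ and $\Omega(\delta_\ell,N_\ell^{-1/2})\le\varepsilon/w_\ell$. By Theorem~\ref{thm:error} the error is $O(\varepsilon)$, and
\[
\cost_{\ML}\lesssim n\Big(\varepsilon^{-\lambda}+\sum_{\ell=0}^Lw_\ell^a\,\delta_\ell^{-\lambda}m(\delta_\ell)\Big).
\]
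On $[\varepsilon,1]$, the function $\delta^{-\lambda}m(\delta)$ is proportional to $\delta^{2\alpha-\lambda}$ above $\varepsilon^{1/(1+\alpha)}$ and to $\delta^{2/\alpha-\lambda}$ below this point. Comparing the values at this point and at the endpoints shows that its maximum is $\varepsilon^{-p(\alpha)}$.

If $\lambda\notin\{2\alpha,2/\alpha\}$, it follows that $\delta_\ell^{-\lambda}m(\delta_\ell)\lesssim\varepsilon^{-p(\alpha)}2^{-c|\ell-\ell_*|}$ for some level $\ell_*$ and some $c>0$ independent of $\varepsilon$. We then take $w_\ell=(1+|\ell-\ell_*|)^2$. In the remaining cases we take $w_\ell=L+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $T_0\le1/(2B)$ be as in Proposition~\ref{prop:lower}. The upper bound follows from Theorem~\ref{thm:upper} and the continuity of $p$. For the lower bound, let $\varepsilon$ be small and let $(L,N_0,\dots,N_L)$ be $\varepsilon$-accurate.

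\emph{Step 1: isolating a level.} If the target and all levels have the same score $s'$, all corrections vanish. Hence
\begin{equation}\label{eq:level0}
\|(\hr_n^{\,s',0}-\rho_n^{s'})[\varphi]\|_{L^2}\le\varepsilon\qquad\text{for all }s'\in\cS,\ \Lip(\varphi)\le1 .
\end{equation}
Now let $\|s-s'\|_\infty\le\Capp\delta_{\ell-1}$. Use $s'$ on the levels below $\ell$, and use $s$ on all other levels and as the target. This hierarchy is admissible, and only the $\ell$th correction can be nonzero. Subtracting the error in \eqref{eq:level0} gives
\begin{equation}\label{eq:necessary}
\cE_n(\Capp\delta_{\ell-1},N_\ell)\le2\varepsilon\qquad(1\le\ell\le L).
\end{equation}
For $\ell=L+1$ it gives $|(\rho_n^s-\rho_n^{s'})[\varphi]|\le2\varepsilon$ whenever $\|s-s'\|_\infty\le\Capp\delta_L$.

Take $\varphi(x)=e\cdot x$, with a unit vector $e$ such that $\varphi$ has positive variance under $\mu$, and use the scores $s_\sigma$ of Section~\ref{app:lower}. By Lemma~\ref{lem:expand},
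\[
(\hr_n^{s_\sigma}-\rho_n^{s_\sigma})[\varphi]=(\hmu-\mu)[\varphi]+O(tQ),\qquad
e\cdot\nabla_\sigma\rho_n^{s_\sigma}[\varphi]=t\,\mu[\kappa*\mu]+O(t^2),
\]
with constants independent of $t$. After decreasing $T_0$, we conclude that $N_0\gtrsim\varepsilon^{-2}$ and $\delta_L\lesssim\varepsilon$. Thus $\cost_n^*(\varepsilon)\gtrsim\varepsilon^{-\max\{2,\lambda\}}$, which settles the case $\alpha(\rho_0)=1$.

It also follows that there is $C_*$ such that, for small $h\ge C_*\varepsilon$,
\begin{equation}\label{eq:criterion}
\cE_n(h,N)>2\varepsilon\ \text{ for all }N\le h^{-2}\qquad\Longrightarrow\qquad\cost_n^*(\varepsilon)\gtrsim h^{-2-\lambda}.
\end{equation}
Indeed, the largest $\ell$ with $\Capp\delta_{\ell-1}\ge h$ satisfies $1\le\ell\le L$ and $\delta_\ell\lesssim h$. For this level, \eqref{eq:necessary} forces $N_\ell>h^{-2}$.

\emph{Step 2: oscillations of $\rho_0$.} Let $\alpha(\rho_0)<\alpha<1$ and $j\ge2$. We use the standard dyadic description of Besov spaces. Choose $\eta\in C_c^\infty(\R^d)$ with integral one and vanishing moments of orders $1,\dots,j-1$. Put $\psi^0=\eta_{1/2}-\eta$ and $\psi^i=\partial_i\psi^0$ for $1\le i\le d$, and write $\psi^i_a=a^{-d}\psi^i(\cdot/a)$. All moments of $\psi^i$ of order less than $j$ vanish. So each $\psi^i$ is a sum of $j$th derivatives of functions in $C_c^\infty$.

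We have $\mu=\eta*\mu+\sum_a\psi_a^0*\mu$, where $a$ runs over $1,\frac12,\frac14,\dots$. If $\|\psi_a^i*\mu\|_{L^1}\lesssim a^\alpha$ held for all $i$ and $a$, then for $|z|\le1$,
\[
\|\mu(\cdot+z)-\mu\|_{\TV}\lesssim|z|+\sum_aa^\alpha\min\{1,|z|/a\}\lesssim|z|^\alpha .
\]
This contradicts $\alpha>\alpha(\rho_0)$. Cover $\Sigma$ by finitely many balls of radius $R_0/2$ with centres in $\Sigma$. For one of these balls $\Ball$ and one $\psi=\psi^i$, the quantity $a^{-\alpha}\|\psi_a*\mu\|_{L^1(\Ball)}$ is then unbounded as $a\to0$. Set
\[
f(x)=\frac a{\|\nabla\psi\|_{L^1}}\int_{\Ball}\psi_a(y-x)\,\sign\big((\psi_a*\mu)(y)\big)\,\dd y .
\]
For small $a$, this function satisfies the hypotheses of Proposition~\ref{prop:lower} with $\Gamma\lesssim a^{j+1}$. Along a sequence $a\to0$ we have $\mu[f]\ge a^{1+\alpha}$.

\emph{Step 3: the exponent.} Let $h=a^{1-1/j}$. For $\delta=h$ and $N\le h^{-2}$, the last term in Proposition~\ref{prop:lower} is $O(a^{j+1}h^{-j})=O(a^2)$. Since $\alpha<1$, there is $c>0$ such that, for small $a$ in the sequence,
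\[
\cE_n(h,N)\ge3ca^{1+\alpha}\qquad\text{for all }N\le h^{-2}.
\]
With $\varepsilon=ca^{1+\alpha}$, \eqref{eq:criterion} gives
\[
\cost_n^*(\varepsilon)\gtrsim\varepsilon^{-(1-1/j)(2+\lambda)/(1+\alpha)} .
\]
Letting $j\to\infty$ and $\alpha\downarrow\alpha(\rho_0)$, and recalling Step 1, proves the formula for the exponent.

\emph{Step 4: the two examples.} Let $x_0$ be the atom or the origin, respectively. In both cases $\mu(\Ball(x_0,h))\lesssim h^\alpha$. Take $0\le\chi\in C_c^\infty(\Ball(0,1))$ with $\chi(0)=1$, and let $\psi=c\operatorname{div}(x\chi(x))$, where $c>0$ is such that $\Lip(\psi)\le1$. Then $\psi(0)>0$, and for $0<\alpha<1$,
\[
\int\psi(x)|x|^{\alpha-d}\,\dd x=c(d-\alpha)\int\chi(x)|x|^{\alpha-d}\,\dd x>0 .
\]
Thus $f=a\psi((\cdot-x_0)/a)$ satisfies $\mu[f]\gtrsim a^{1+\alpha}$ for small $a$. Apply Proposition~\ref{prop:lower} with $j=1$, $\Gamma\lesssim a^2$, $\delta=h\ge a$ and $N\le h^{-2}$. Its last term is $O(a^2h^{\alpha-1})$. Taking $a$ to be a small fixed multiple of $h$ gives $\cE_n(h,N)\gtrsim h^{1+\alpha}$. Now \eqref{eq:criterion} applies with $h=C\varepsilon^{1/(1+\alpha)}$ and $C$ large. It yields $\cost_n^*(\varepsilon)\gtrsim\varepsilon^{-(2+\lambda)/(1+\alpha)}$ for all small $\varepsilon$, which together with Step 1 completes the proof.
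\end{proof}

\end{document}
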